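\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\emp}[1]{\|#1\|_{\mathrm{emp}}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Nystr\"om landmarks for the FLR model]{The Exact Order of the Number of Nystr\"om Landmarks in Functional Linear Regression}
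\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Nystr\"om method fits a functional linear regression in the span generated by $m$ of the $n$ observed curves. We determine how small $m$ can be if the minimax rates are to be kept, under the usual fourth moment condition on the predictor. Let $b$ be the eigenvalue decay exponent, $s\in[0,\frac12]$ the smoothness, and $m_*=n^{1/(1+b+2sb)}$ the effective dimension. A theorem of Gupta and Sivananthan requires $m\gtrsim m_*^{b^2}$. We show that $m\asymp m_*$ uniformly sampled curves suffice, with no logarithmic factor, and that no rule that ignores the responses does better.

Our main result is that the responses allow one to go below the effective dimension for every such predictor. An explicit algorithm keeps both the prediction rate and the estimation rate with $m\asymp m_*/(\log n)^{1-1/b}$ curves, and the prediction rate with $m\asymp m_*/(\log n)^{1-1/(2b)}$. Both orders are optimal over the class. For Gaussian predictors the exact order is $m_*/\log n$, and no predictor allows fewer.
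\end{abstract}

\keywords{Functional linear regression, reproducing kernel Hilbert space, Nystr\"om subsampling, effective dimension, sparse approximation, Riesz product}
\maketitle

\section{Introduction}

Functional linear regression (FLR) relates a scalar response to a random curve \cite{RD}. Penalised least squares in a reproducing kernel Hilbert space (RKHS) estimates the slope at the minimax rate \cite{CY,ZZLL,GSS}, but a direct solution takes $O(n^3)$ operations. The Nystr\"om method \cite{WS} restricts the fit to the space generated by $m$ of the observed curves, called landmarks, and takes $O(nm^2)$. Its usefulness therefore depends on how small $m$ may be.

We observe $n$ independent copies $(X_i,Y_i)$ of a pair satisfying
\begin{equation}\label{model}
Y=\int_S X(t)\beta^*(t)\,dt+\epsilon .
\end{equation}
Here $S$ is a compact subset of a Euclidean space, $\E\|X\|_{L^2}^2<\infty$, and $\epsilon$ is independent of $X$ with mean zero and variance $\sigma^2$. Let $C=\E[X\otimes X]$, let $T$ be the integral operator of the kernel of an RKHS $\cH$, and put $\Lambda=T^{1/2}CT^{1/2}$. Suppose that the eigenvalues of $\Lambda$ are of order $j^{-b}$, and that $\beta^*$ is in the range of $T^{1/2}\Lambda^s$ with $0\le s\le\frac12$. Set
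\begin{equation}\label{tuning}
m_*=n^{\frac1{1+b+2sb}},\qquad \lambda=m_*^{-b}.
\end{equation}
Gupta and Sivananthan \cite[Theorem 3.1]{GS} showed that the Nystr\"om estimator with uniform landmarks and penalty $\lambda$ has the minimax prediction and estimation rates
\begin{align}
\|C^{1/2}(\hat\beta-\beta^*)\|_{L^2}&\lesssim_p\lambda^{s+\frac12}=n^{-\frac{b(1+2s)}{2(1+b+2sb)}},\tag{P}\label{P}\\
\|\hat\beta-\beta^*\|_{\cH}&\lesssim_p\lambda^{s}=n^{-\frac{bs}{1+b+2sb}},\tag{E}\label{Est}
\end{align}
provided that $\lambda\gtrsim m^{-1/b}$. This condition reads $m\gtrsim m_*^{b^2}$, and is incompatible with $m\le n$ once $b^2>1+b+2sb$. The concentration lemma that they apply to the subsample needs $m\gtrsim m_*^{1+b}$, which is still of order $n$ when $s=0$.

We ask for the smallest $m$ at which \eqref{P} and \eqref{Est} can hold. Under the fourth moment condition of \cite{GS} we find its exact order, both for uniform landmarks and for arbitrary selection rules.

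\subsection{Related work}
For bounded features, Rudi, Camoriano and Rosasco \cite{RCR} obtain optimal rates with $O(m_*\log n)$ landmarks drawn by leverage scores. For uniform landmarks their bound has the supremum of the leverage function in place of $m_*$. This supremum can be as large as $m_*^b$ for bounded features, and it is infinite for Gaussian ones. Extensions to spectral algorithms and other norms appear in \cite{LC} and, most recently, in \cite{WW}. Sub-Gaussian features with leverage score sampling are treated in \cite{DDMR}. The logarithm can be avoided by dense Gaussian sketches \cite{YPW}, and, in matrix approximation, by deterministic column selection \cite{BDM}. All these guarantees need a dimension of order at least $m_*$. El Alaoui and Mahoney \cite{AM} asked whether the effective dimension is also a lower bound. Selecting landmarks with the help of the responses is an old idea \cite{SB}, but we know of no result showing that it keeps the minimax rates in \eqref{model} with $o(m_*)$ landmarks.

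Several of our tools are classical. The uniform case combines the projection argument of \cite{RCR} with the small-ball method \cite{KM}; see \cite{HKNPU} for a closely related statement about Gaussian random subspaces. For Gaussian dictionaries, a logarithmic gain from selection is familiar from sparse regression codes \cite{VST} and from random polytopes, where it is known to fail in coordinate directions for sign vectors \cite{LPRT}. Our general lower bound is a counting argument in the spirit of \cite{KT}. The selection algorithm alternates Maurey's sampling method \cite{Pis} with a Riesz product, a device from the theory of lacunary series \cite{Zyg}. The new step is Lemma~\ref{riesz}. It shows, under fourth moments only, that the error left by Maurey's method can be re-expanded with an $\ell_1$ norm that is smaller than its $\ell_2$ norm by a factor of order $\sqrt{\log n}$.

\subsection{Contributions}
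\begin{itemize}[label={},leftmargin=1em]
\item \textbf{Uniform landmarks.} For the estimator of \cite{GS} we reduce the subsample size from $m_*^{b^2}$ to $m_*$ (Theorem~\ref{uniform}). The underlying bound holds for every slope in $L^2(S)$ and every spectrum.
\smallskip
\item \textbf{Fewer landmarks than the effective dimension.} We give a selection rule that needs only $o(m_*)$ landmarks for every predictor satisfying the fourth moment condition (Theorem~\ref{selected}). No independence of the principal component scores is assumed.
\smallskip
\item \textbf{Optimality.} Theorem~\ref{lower} gives matching lower bounds, so every order in the following table is exact.
\end{itemize}
\begin{center}
\begin{tabular}{llcc}
\toprule
Selection uses & Predictor & \eqref{P} and \eqref{Est} & \eqref{P} alone\\
\midrule
curves only & each one in the class & $m_*$ & $m_*$\\
curves and responses & worst case in the class & $m_*/(\log n)^{1-\frac1b}$ & $m_*/(\log n)^{1-\frac1{2b}}$\\
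curves and responses & centred Gaussian & $m_*/\log n$ & $m_*/\log n$\\
\bottomrule
\end{tabular}
\end{center}
\medskip

Section~\ref{prelim} defines the estimators. Section~\ref{main} contains the assumptions, the theorems and their proofs. These rest on lemmas proved in Section~\ref{supp}. Section~\ref{examples} gives two examples.

\subsection{Notations}
For elements of $\cH$, $\|\cdot\|$ and $\ip\cdot\cdot$ are the norm and inner product of $\cH$. For operators, $\|\cdot\|$ and $\|\cdot\|_{\HS}$ are the operator and Hilbert--Schmidt norms, and $\preceq$ is the positive semidefinite order. Constants in $\lesssim$ and $\asymp$ depend only on $\sigma$ and on the constants in the assumptions and theorems. We write $W_n\lesssim_p r_n$ if for each $\delta>0$ there is $c_\delta$ with $\PP(W_n>c_\delta r_n)\le\delta$ for all large $n$, uniformly over the slopes allowed by Assumption~\ref{source}.

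On $\R^N$ we use averages: $\av_i=\frac1N\sum_{i=1}^N$, $\ip av=\av_i a_iv_i$ and $|a|_r=(\av_i|a_i|^r)^{1/r}$. The vector $\delta_i$ is $N$ times the $i$th coordinate vector, so that $\ip{\delta_i}v=v_i$.

\section{Preliminaries}\label{prelim}

Let $\cH$ be a separable RKHS on $S$ with a bounded measurable kernel $k$. Let $J:\cH\to L^2(S)$ be the inclusion, so that $T=JJ^*$. Put
\[
Z=J^*X=\int_Sk(\cdot,t)X(t)\,dt,\qquad A=\E[Z\otimes Z]=J^*CJ,\qquad \hat A_q=\frac1q\sum_{i\le q}Z_i\otimes Z_i .
\]
Then $\ip fZ=\ip{Jf}X_{L^2}$ for $f\in\cH$. The polar decomposition $J=T^{1/2}W$ gives $A=W^*\Lambda W$ and $T^{1/2}\Lambda^sh=JA^sW^*h$. In particular, $A$ and $\Lambda$ have the same positive eigenvalues $\tau_1\ge\tau_2\ge\cdots$. Let $\phi_j$ be corresponding orthonormal eigenvectors of $A$. We use
\[
\|f\|_\gamma=\|(A+\gamma I)^{1/2}f\|\quad(\gamma\ge0),\qquad \|f\|_{\gamma,*}=\|(A+\gamma I)^{-1/2}f\|\quad(\gamma>0),
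\]
and the effective dimension $\cN(\gamma)=\tr A(A+\gamma I)^{-1}=\E\|Z\|_{\gamma,*}^2$. Note that $\|f\|_0=\|C^{1/2}Jf\|_{L^2}$ and $\|f\|_\lambda^2=\|f\|_0^2+\lambda\|f\|^2$. Thus \eqref{P} and \eqref{Est} together are equivalent to
\[
\|\hat\beta-\beta^*\|_\lambda\lesssim_p\lambda^{s+1/2}.
\]

\subsection{Nystr\"om subsampling estimator}
For $\cI\subset\{1,\dots,n\}$ let $\cH_\cI=\operatorname{span}\{Z_i:i\in\cI\}$ and
\begin{equation}\label{estimator}
\hat\beta_\cI=\arg\min_{\beta\in\cH_\cI}\ \frac1n\sum_{i=1}^n(Y_i-\ip\beta{Z_i})^2+\lambda\|\beta\|^2 .
\end{equation}
This takes $n|\cI|$ entries of the Gram matrix $(\ip{Z_i}{Z_j})$ and $O(n|\cI|^2)$ operations. For $\cI=\{1,\dots,q\}$ we write $\cH_q$ and $\hat\beta_q$, and $P_q$ denotes the orthogonal projection onto $\cH_q$. By exchangeability, $\hat\beta_m$ has the law of the estimator based on a uniformly random set of $m$ indices.

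The estimator $\hat\beta_n$ is the minimiser over all of $\cH$. Put $\emp f^2=\ip{(\hat A_n+\lambda I)f}f$. The objective in \eqref{estimator} equals $\emp{\beta-\hat\beta_n}^2$ plus a constant, so $\hat\beta_\cI$ is the projection of $\hat\beta_n$ onto $\cH_\cI$ in this norm. Hence, however $\cI$ was chosen,
\begin{equation}\label{projection}
\emp{\hat\beta_\cI-f}\le\emp{\hat\beta_n-f}+\inf_{g\in\cH_\cI}\emp{f-g}\qquad(f\in\cH).
\end{equation}

\section{Main Results}\label{main}

\begin{assumption}\label{source}
$\beta^*\in\cB_s:=\{A^su:\|u\|\le1\}$ for some $0\le s\le\frac12$.
\end{assumption}
By the polar decomposition, this is the condition $\beta^*=T^{1/2}\Lambda^sh$ of \cite{GS}. The radius is normalised by rescaling $Y$.

\begin{assumption}\label{decay}
$\tau_j\asymp j^{-b}$ for some $b>1$.
\end{assumption}
Comparison with an integral gives $\cN(\gamma)\lesssim\gamma^{-1/b}$ for all $\gamma>0$. The assumption in fact forces $b>2$, as is also noted in \cite{Mos}. Indeed, $C^{1/2}$ and $T^{1/2}$ are Hilbert--Schmidt, so their product is of trace class and $\sum_j\sqrt{\tau_j}<\infty$. Consequently $m_*\le n^{1/(1+b)}$ is smaller than $n^{1/3}$ by a power of $n$.

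\begin{assumption}\label{moment}
For some $d\ge1$ and all $f\in L^2(S)$, $\E\ip Xf_{L^2}^4\le d\,(\E\ip Xf_{L^2}^2)^2$.
\end{assumption}
This is Assumption 3(i) of \cite{GS}. That paper allows boundedness of $X$ as an alternative. Section~\ref{examples} shows that our upper bounds are false under boundedness alone.

\begin{theorem}[Uniform landmarks]\label{uniform}
Let Assumption~\ref{moment} hold. Take any $\beta^*\in L^2(S)$, $\lambda>0$ and $\omega\ge1$, and put
\[
\beta_\lambda=(A+\lambda I)^{-1}J^*C\beta^*,\qquad B=\|C^{1/2}(\beta^*-J\beta_\lambda)\|_{L^2}.
\]
If $1024\,d\,\cN(\omega\lambda)\le m\le n$, then with probability at least $1-\delta-2e^{-m/(128d^2)}$,
\begin{equation}\label{oracle}
\|\hat\beta_m-\beta_\lambda\|_\lambda\le\frac{c(d,\omega)}{\sqrt\delta}\Big(B+\sigma\sqrt{\cN(\lambda)/n}\Big).
\end{equation}
In particular, under Assumptions~\ref{source}--\ref{moment} and \eqref{tuning}, $\hat\beta_m$ satisfies \eqref{P} and \eqref{Est} whenever $m\ge c_0m_*$, for any fixed $c_0>0$.
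\end{theorem}

In the next two theorems $\lambda$ is given by \eqref{tuning}.

\begin{theorem}[Selected landmarks]\label{selected}
Let Assumptions~\ref{source}--\ref{moment} hold and fix $c_0>0$. In each case below there is a randomised algorithm that, for large $n$, selects a set $\cI$ with $|\cI|\le m$ and has the stated property.
\begin{enumerate}[label=(\alph*)]
\item If $m=\lfloor c_0m_*/(\log n)^{1-1/b}\rfloor$, then $\hat\beta_\cI$ satisfies \eqref{P} and \eqref{Est}.
\item If $m=\lfloor c_0m_*/(\log n)^{1-1/(2b)}\rfloor$, the algorithm returns $\tilde\beta\in\cH_\cI$ satisfying \eqref{P}.
\item If $X$ is centred Gaussian and $m=\lfloor c_0m_*/\log n\rfloor$, then $\hat\beta_\cI$ satisfies \eqref{P} and \eqref{Est}.
\end{enumerate}
The algorithm uses only the data, $c_0$ and the constants in the assumptions. It needs $O(nm\log n)$ Gram entries and $O(n(m\log n)^2)$ operations.
\end{theorem}

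An \emph{$m$-landmark estimator} is any estimator $\tilde\beta$ with values in $\cH_\cI$ for a set $\cI$ of size at most $m$. Both $\cI$ and $\tilde\beta$ may be randomised and may depend on all the data. We say that it \emph{fails in $\|\cdot\|_\mu$} if, for some $\omega_n\to\infty$,
\[
\sup_{\beta^*\in\cB_s}\PP\big(\|\tilde\beta-\beta^*\|_\mu\ge\omega_n\lambda^{s+1/2}\big)\to1 .
\]
Failure in $\|\cdot\|_0$ rules out \eqref{P}. Failure in $\|\cdot\|_\lambda$ rules out having both \eqref{P} and \eqref{Est}.

\begin{theorem}[Lower bounds]\label{lower}
Let $k$ and $C$ satisfy Assumption~\ref{decay}, and let $0\le s\le\frac12$.
\begin{enumerate}[label=(\alph*)]
\item For every predictor, if $m=o(m_*)$, then every $m$-landmark estimator whose set $\cI$ is chosen without the responses fails in $\|\cdot\|_0$.
\item For every predictor, if $m=o(m_*/\log n)$, then every $m$-landmark estimator fails in $\|\cdot\|_0$.
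\item There is a predictor with covariance $C$, satisfying Assumption~\ref{moment} with $d=3$, for which every $m$-landmark estimator fails in $\|\cdot\|_\lambda$ if $m=o(m_*/(\log n)^{1-1/b})$, and fails in $\|\cdot\|_0$ if $m=o(m_*/(\log n)^{1-1/(2b)})$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{uniform}}
Put $\kappa=64d\omega$. We work on the event of Lemma~\ref{span} for $\gamma=\lambda$ and $q\in\{m,n\}$. There $\|\cdot\|_\lambda\le\sqrt\kappa\,\emp\cdot$. With $g=(I-P_m)\beta_\lambda$, inequality \eqref{projection} gives
\[
\kappa^{-1/2}\|\hat\beta_m-\beta_\lambda\|_\lambda\le\underbrace{\emp{\hat\beta_n-\beta_\lambda}}_{\textit{Term-1}}+\underbrace{\emp g}_{\textit{Term-2}}.
\]

\noindent\textit{Term-1.} We have
\[
(\hat A_n+\lambda I)(\hat\beta_n-\beta_\lambda)=\eta:=\frac1n\sum_{i=1}^n\big[(Y_i-\ip{\beta_\lambda}{Z_i})Z_i-\lambda\beta_\lambda\big],
\]
so Term-1 is at most $\sqrt\kappa\|\eta\|_{\lambda,*}$. The summands are independent and centred. By Lemma~\ref{smallball}(i), $\E\|Z\|_{\lambda,*}^4\le d\,\cN(\lambda)^2$. Cauchy--Schwarz and Assumption~\ref{moment} then give
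\[
\E\|\eta\|_{\lambda,*}^2\le(\sigma^2+dB^2)\cN(\lambda)/n\le\sigma^2\cN(\lambda)/n+\omega B^2,
\]
where we used $\cN(\lambda)\le\omega\cN(\omega\lambda)\le\omega n/d$.

\smallskip\noindent\textit{Term-2.} Since $\lambda\beta_\lambda=J^*C(\beta^*-J\beta_\lambda)$, we have $\lambda\ip{\beta_\lambda}f\le B\|f\|_0$ for all $f$. Thus $\lambda\|\beta_\lambda\|_{\lambda,*}\le B$, and Lemma~\ref{span} gives $\|g\|_\lambda\le\kappa B$. The vector $g$ is a function of $X_1,\dots,X_m$ and is orthogonal to $Z_1,\dots,Z_m$. Therefore
\[
\E\big[\emp g^2\mid X_1,\dots,X_m\big]\le\|g\|_\lambda^2 .
\]
Markov's inequality, applied to each term at level $\delta/2$, proves \eqref{oracle}.

Under Assumption~\ref{source},
\begin{equation}\label{bias}
B\le\|\beta_\lambda-\beta^*\|_\lambda=\lambda\|\beta^*\|_{\lambda,*}\le\lambda^{s+1/2}.
\end{equation}
Under Assumption~\ref{decay} and \eqref{tuning}, $\cN(\lambda)/n\lesssim\lambda^{2s+1}$, and $1024d\,\cN(\omega\lambda)\le c_0m_*$ for a large constant $\omega$. The last claim follows. \qed

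\subsection{Proof of Theorem~\ref{selected}}\label{construction}
We compute a pilot estimator, expand it over half of the curves, and compress the expansion.

\smallskip\noindent\textit{Step 1: parameters and weights.}
Let $M$ be the largest power of $4$ not exceeding $c_1m\log n$, where $c_1>0$ is fixed in Step 2. Let $t$ be the least integer with $4^t\ge\log n$. Put
\[
L^2=\tfrac18\log M,\qquad R=e^{L^2/2}=M^{1/16},\qquad q_l=4^{-l}M,\qquad\gamma_l=q_l^{-b}\qquad(0\le l\le t),
\]
and $P=P_{q_t}$. In all three cases $M\gtrsim m_*$ and $L^2\asymp\log n$. Since $b>2$, also $M^3\log n=o(n)$. Moreover
\begin{equation}\label{gammas}
\gamma_0\asymp\lambda/L^2\ \text{ in (a)},\qquad\gamma_0\asymp\lambda/L\ \text{ in (b)},\qquad\gamma_0\asymp\lambda\ \text{ in (c)}.
\end{equation}

Let $N=\lfloor n/2\rfloor$ and write $Z_1',\dots,Z_N'$ for the last $N$ of the $Z_i$. Define leverages and weights by
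\begin{gather*}
\ell_{l,i}=\sup\{\ip f{Z_i'}^2:f\in\cH_{q_l},\ \av_j\ip f{Z_j'}^2\le1\},\\
w_i^2=1+\sum_{l=0}^t\frac{\ell_{l,i}+\gamma_l^{-1}\|(I-P_{q_l})Z_i'\|^2}{2^lq_l}.
\end{gather*}
Note that $2^lq_l=2^{-l}M$. Define $U:\R^N\to\cH$ by $Ua=\av_ia_iZ_i'/w_i$, so that $(U^*f)_i=\ip f{Z_i'}/w_i$. Let $\Pi_l$ be the orthogonal projection of $\R^N$ onto $V_l=U^*\cH_{q_l}$.

By Lemma~\ref{good}, with probability tending to one the following hold for all $0\le l\le t$ and $\mu\ge0$. The constant $F\ge1$ depends only on the constants in Assumptions~\ref{decay} and \ref{moment}.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} $\|(I-P_{q_l})f\|^2\lesssim\gamma_l\|f\|_{\gamma_l,*}^2$ for $f\in\cH$, and $\|g\|_\mu^2\lesssim(\gamma_l+\mu)\|g\|^2$ for $g\perp\cH_{q_l}$.
\item\label{G2} $G_l:=U^*(A+\gamma_lI)^{-1}U$ satisfies $\|G_l\|\le2$ and $\tr G_l\lesssim q_l$.
\item\label{G3} $\|f\|_0\lesssim|U^*f|_2$ for $f\in\cH_M$.
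\item\label{G4} $|v|_4\le F|v|_2$ and $|v|_\infty^2\le D_l|v|_2^2$ for $v\in V_l$, where $D_l=F2^{-l}M$.
\item\label{G5} If $X$ is centred Gaussian, then $\max_iw_i\lesssim1$.
\end{enumerate}
We work on this event from now on.

\smallskip\noindent\textit{Step 2: compression.}
Put $|a|_\diamond=\max\{|a|_1,|a|_2/R\}$. We show that from any $a\in\R^N$ one can compute a vector $\tilde a$ with $O(M/\log n)$ nonzero entries such that, for each $\mu\ge0$,
\begin{equation}\label{compress}
\|(I-P)U(a-\tilde a)\|_\mu\lesssim_pL\,|a|_\diamond\sqrt{\gamma_0(\gamma_0+\mu)}.
\end{equation}
In this step the data are fixed, and probabilities refer to the algorithm's own randomness. Hence $a$ may depend on the data in any way. We may assume $a\ne0$. Set
\[
\theta=\frac{4^{-b}}2,\qquad\alpha_l=\theta^l|a|_\diamond,\qquad p_l=\Big\lceil\frac{26^2D_l}{\theta^2L^2}\Big\rceil,\qquad\varsigma_l=\alpha_l\sqrt{\frac{D_l}{p_l}}\le\frac{\theta L\alpha_l}{26}.
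\]
Since $p_l\gtrsim M/(\log n)^{3/2}$, we have $p_l\ge L^4F^4R^2$ for large $n$.

Start from $a^{(0)}=a$. Given $a^{(l)}$ with $|a^{(l)}|_\diamond\le\alpha_l$, apply Lemma~\ref{riesz} with $V_l,D_l,\alpha_l,p_l$. It produces a vector $\tilde a^{(l)}$ with at most $p_l$ nonzero entries, and a vector $a^{(l+1)}$ with
\[
\E|a^{(l+1)}|_\diamond\le13\varsigma_l/L\le\alpha_{l+1}/2 .
\]
Repeat the draw until $|a^{(l+1)}|_\diamond\le\alpha_{l+1}$. Each attempt succeeds with probability at least $\frac12$. So, given the earlier stages, accepting only successful draws at most doubles the expectation of any nonnegative quantity. Do this for $l=0,\dots,t$ and put $\tilde a=\sum_{l\le t}\tilde a^{(l)}$.

Let $\cI$ consist of $1,\dots,q_t$ and the indices of the curves $Z_i'$ with $\tilde a_i\ne0$. For large $n$,
\[
|\cI|\le q_t+\sum_{l\le t}p_l\le c_2M/\log n,
\]
with $c_2$ independent of $c_0$ and $c_1$. We take $c_1=1/c_2$, so that $|\cI|\le m$.

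To prove \eqref{compress}, write $r_l=a^{(l)}-\tilde a^{(l)}$ and $e_l=a^{(l+1)}-\Pi_lr_l$. Then
\[
a-\tilde a=\sum_{l\le t}r_l-\sum_{l<t}a^{(l+1)}=r_t+\sum_{l<t}(I-\Pi_l)r_l-\sum_{l<t}e_l .
\]
For $l<t$, the vector $x_l=U(I-\Pi_l)r_l$ is orthogonal to $\cH_{q_l}\supset\cH_{q_t}$, by the definition of $V_l$. With $x_t=(I-P)Ur_t$ and $y_l=(I-P)Ue_l$ we obtain
\[
(I-P)U(a-\tilde a)=\sum_{l\le t}x_l-\sum_{l<t}y_l .
\]

\noindent\textit{Bound for $x_l$.} The definition of $w_i$ gives $\|(I-P_{q_l})U\delta_i\|^2\le\gamma_lD_l$. The vector $\tilde a^{(l)}$ is an average of $p_l$ independent vectors of the form $\pm|a^{(l)}|_1\delta_i$, each with mean $a^{(l)}$. Hence
\[
\E\|(I-P_{q_l})Ur_l\|^2\lesssim\gamma_l\varsigma_l^2 .
\]
By \ref{G1}, \ref{G2} and Lemma~\ref{riesz}(i),
\[
\E\|(I-P_{q_l})U\Pi_lr_l\|^2\lesssim\gamma_l\E|\Pi_lr_l|_2^2\lesssim\gamma_l\varsigma_l^2 .
\]
For $l<t$, $x_l$ is the difference of these two vectors, and $x_t$ is the first of them. The second part of \ref{G1} and $\gamma_l=4^{bl}\gamma_0$ now yield
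\[
\E\|x_l\|_\mu^2\lesssim\gamma_l(\gamma_l+\mu)\varsigma_l^2\le4^{2bl}\gamma_0(\gamma_0+\mu)\varsigma_l^2 .
\]

\noindent\textit{Bound for $y_l$.} By \ref{G2}, $\|G_t\|_{\HS}\lesssim\sqrt M$. By \ref{G1} and Lemma~\ref{riesz}(iii),
\[
\E\|y_l\|_\mu^2\lesssim\gamma_t(\gamma_t+\mu)\,\E\ip{G_te_l}{e_l}
\lesssim\gamma_t(\gamma_t+\mu)\frac{R^4\sqrt M}{D_l}\varsigma_l^2
\lesssim\gamma_0(\gamma_0+\mu)\varsigma_l^2 .
\]
The last step holds because $R^4\sqrt M/D_l\le2^tM^{-1/4}$, while $2^t$ and $\gamma_t/\gamma_0$ are bounded by powers of $\log n$.

Since $4^{bl}\varsigma_l\le2^{-l}L|a|_\diamond$, summing the square roots of these bounds and applying Markov's inequality proves \eqref{compress}.

\smallskip\noindent\textit{Step 3: the pilot.}
Let $f\in\cH_M$ be the Nystr\"om estimator with penalty $\lambda$ and landmarks $1,\dots,M$, computed from the first $n-N$ observations. Since $M\gtrsim m_*$, \eqref{oracle} and \eqref{bias} give
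\begin{equation}\label{pilot}
\|f-\beta^*\|_\lambda\lesssim_p\lambda^{s+1/2},\qquad
\|f\|_{\lambda,*}\le\|\beta^*\|_{\lambda,*}+\lambda^{-1}\|f-\beta^*\|_\lambda\lesssim_p\lambda^{s-1/2}.
\end{equation}

\smallskip\noindent\textit{Step 4: the expansion in cases (a) and (b).}
Let $g\in\cH_M$ solve $P_MUU^*g+\lambda g=f$, and put $a=U^*g$. By \ref{G3},
\[
\|g\|_\lambda^2\lesssim|a|_2^2+\lambda\|g\|^2=\ip fg\le\|f\|_{\lambda,*}\|g\|_\lambda .
\]
Hence $\|g\|_\lambda\lesssim_p\lambda^{s-1/2}$ and $|a|_\diamond\le|a|_2\lesssim_p\lambda^{s-1/2}$. Next,
\[
f-Ua=\lambda g-(I-P_M)Ua,
\]
and $\|(I-P_M)Ua\|_\lambda\lesssim\lambda|a|_2$ by \ref{G1}, \ref{G2} and $\gamma_0\lesssim\lambda$. Together with \eqref{pilot}, this gives $\|Ua-\beta^*\|_\lambda\lesssim_p\lambda^{s+1/2}$.

Compress $a$ as in Step 2 and set $\tilde\beta=PUa+(I-P)U\tilde a\in\cH_\cI$. By \eqref{compress},
\[
\|Ua-\tilde\beta\|_\mu\lesssim_p\lambda^{s-1/2}L\sqrt{\gamma_0(\gamma_0+\mu)} .
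\]
By \eqref{gammas}, the right side is of order $\lambda^{s+1/2}$ for $\mu=\lambda$ in case (a), and for $\mu=0$ in case (b). This proves the error bound in (b). In case (a) it gives
\begin{equation}\label{approx}
\|\tilde\beta-\beta^*\|_\lambda\lesssim_p\lambda^{s+1/2}.
\end{equation}

\smallskip\noindent\textit{Step 5: the expansion in case (c).}
For Gaussian predictors the initial coefficients can be made smaller by a factor $L$. Write $\hat A=\hat A_{n-N}$. By Lemma~\ref{smallball}(i) and $m_*\le n^{1/3}$, with probability tending to one,
\begin{equation}\label{close}
\|(A+\lambda I)^{-1/2}(\hat A-A)(A+\lambda I)^{-1/2}\|\le n^{-1/7}.
\end{equation}
Assume this. Let $g\in\cH_M$ solve $P_M\hat Ag+\lambda g=f$, and put $\hat v=\ip{\hat Ag}g$ and $\varrho^2=\hat v+\lambda\|g\|^2=\ip fg$. As in Step 4, $\varrho\asymp\|g\|_\lambda\lesssim_p\lambda^{s-1/2}$. We have $f-\hat Ag=\lambda g-(I-P_M)\hat Ag$ and $\|\hat Ag\|_{\lambda,*}\le2\|g\|_\lambda$. So \ref{G1} and \eqref{pilot} give
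\[
\|\hat Ag-\beta^*\|_\lambda\lesssim_p\lambda^{s+1/2}.
\]
If $g=0$, put $a=0$. Otherwise put
\[
a_i=w_i\psi_i,\qquad\psi_i=\frac\varrho L\exp\Big(\frac{L\ip g{Z_i'}}\varrho-\frac{L^2\hat v}{2\varrho^2}\Big),
\]
so that $Ua=\av_i\psi_iZ_i'$. Given the first $n-N$ observations, the pairs $(\psi_i,Z_i')$ are independent and identically distributed. By \eqref{close},
\[
\chi:=\exp\big(L^2(\|g\|_0^2-\hat v)/(2\varrho^2)\big)=1+O(L^2n^{-1/7}).
\]
The Gaussian moment generating function and $\hat v\le\varrho^2$ give the conditional moments
\[
\E\psi_i=\chi\varrho/L,\qquad\E\psi_iZ_i'=\chi Ag,\qquad\E\psi_i^2\lesssim R^2\varrho^2/L^2,\qquad\E\psi_i^4\lesssim R^{12}\varrho^4 .
\]
By \ref{G5}, $|a|_\diamond\lesssim_p\varrho/L$. By Cauchy--Schwarz,
\[
\E\|Ua-\chi Ag\|_{\lambda,*}^2\lesssim R^6\varrho^2\cN(\lambda)/N\lesssim\varrho^2M^{11/8}/n\lesssim\varrho^2n^{-1/2}.
\]
With \eqref{close} it follows that $\|Ua-\hat Ag\|_{\lambda,*}\lesssim_pn^{-1/8}\varrho$.

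Compress $a$ and set $\tilde\beta=P\hat Ag+(I-P)U\tilde a\in\cH_\cI$. Here $\gamma_t\asymp\lambda(\log n)^b$. By \ref{G1} and \eqref{compress},
\[
\|\hat Ag-\tilde\beta\|_\lambda\le\|(I-P)(\hat Ag-Ua)\|_\lambda+\|(I-P)U(a-\tilde a)\|_\lambda
\lesssim_p\gamma_tn^{-1/8}\varrho+\lambda\varrho\lesssim\lambda\varrho .
\]
So \eqref{approx} holds in case (c) too.

\smallskip\noindent\textit{Step 6: refitting and cost.}
By Lemma~\ref{smallball}(i), $\emp\cdot$ and $\|\cdot\|_\lambda$ agree within a factor $2$ with probability tending to one. Then \eqref{projection} gives
\[
\|\hat\beta_\cI-\beta^*\|_\lambda\lesssim\|\hat\beta_n-\beta^*\|_\lambda+\|\tilde\beta-\beta^*\|_\lambda .
\]
Theorem~\ref{uniform} with $m=n$ and \eqref{approx} now prove the error bounds in (a) and (c).

The pilot, the weights, the vector $a$ and orthonormal bases of the $V_l$ are computed from the diagonal and the first $M$ columns of the Gram matrix in $O(nM^2)$ operations. At stage $l$, the numbers $\rho_j$ of Lemma~\ref{riesz} cost $O(nq_l^2)$ once, and each attempt costs $O(nq_lp_l)$. If a stage fails $\lceil\log_2n\rceil$ times, we stop and return $\cI=\emptyset$ and $\tilde\beta=0$. On the event of Step 1 this has probability at most $(t+1)/n$. The total cost, including the refit, is $O(nM)$ entries and $O(nM^2)$ operations. \qed

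\subsection{Proof of Theorem~\ref{lower}}
Increasing $m$ enlarges the class of estimators, so we may assume $m\to\infty$.

\smallskip\noindent\textit{Parts (a) and (b).}
Condition on the curves and on the randomisation of the rule. Then $A^{1/2}\tilde\beta$ lies in one of at most $H$ fixed subspaces of dimension at most $m$, where $H=1$ in (a) and $H=n^m$ in (b). Put $q=\lceil64\log(5^mH)\rceil$, so that $q=o(m_*)$. With independent uniform signs $\varepsilon_j$, let
\[
u=q^{-1/2}\sum_{j\le q}\varepsilon_j\phi_j,\qquad\beta^*=\tau_q^{s+1/2}A^{-1/2}u\in\cB_s .
\]
The unit sphere of each subspace has a $\frac12$-net with at most $5^m$ points. If the projection of $u$ on the subspace has norm above $\frac12$, then $\ip ux>\frac14$ for some net point $x$. By Hoeffding's inequality, the probability that this happens for any of the subspaces is at most $H5^me^{-q/32}\le e^{-q/64}$. Otherwise $u$ is at distance at least $\frac12$ from all of them, and
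\[
\|\tilde\beta-\beta^*\|_0\ge\tfrac12\tau_q^{s+1/2}.
\]
By Fubini's theorem, some fixed choice of signs gives this bound with probability at least $1-e^{-q/64}$. Finally, $\tau_q/\lambda\to\infty$.

\smallskip\noindent\textit{Part (c).}
The functions $\tau_j^{-1/2}C^{1/2}J\phi_j$ are orthonormal in $L^2(S)$. Extend them to an orthonormal basis $(h_\nu)$, and put $X=\sum_\nu\varepsilon_\nu C^{1/2}h_\nu$ with independent uniform signs. The series converges in mean square because $\tr C<\infty$. This predictor has covariance $C$ and satisfies Assumption~\ref{moment} with $d=3$. Moreover $\ip{Z_i}{\phi_j}=\sqrt{\tau_j}\,\varepsilon_{ij}$ with independent signs $\varepsilon_{ij}$.

We use the restricted isometry property of sign matrices \cite[Theorem 5.2]{BDDW}. There are absolute constants $c,c'>0$ such that, for $q=\lceil cm\log n\rceil$ and any fixed set $Q$ of $q$ indices, with probability at least $1-2e^{-c'q}$,
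\begin{equation}\label{rip}
\sum_{l\in Q}\Big(\sum_{i=1}^nx_i\varepsilon_{il}\Big)^2\ge\frac q2\sum_{i=1}^nx_i^2
\quad\text{for all $x$ with at most $m$ nonzero entries.}
\end{equation}
Take $\beta^*=\tau_j^s\phi_j$, with $j$ chosen below, and $Q\subset\{1,\dots,q+1\}\setminus\{j\}$. Write $\tilde\beta=\sum_{i\in\cI}x_iZ_i$.

If $|\ip{\tilde\beta}{\phi_j}|\le\tau_j^s/2$, then $\|\tilde\beta-\beta^*\|_\mu^2\ge\tau_j^{2s+1}/4$. Otherwise, because the scores are bounded by one, Cauchy--Schwarz gives $\sum_ix_i^2\ge\tau_j^{2s-1}/(4m)$. The coordinates in $Q$ then contribute at least $\tau_{q+1}(\tau_{q+1}+\mu)\,q\,\tau_j^{2s-1}/(8m)$ to $\|\tilde\beta-\beta^*\|_\mu^2$, by \eqref{rip}. With $z=\tau_j/\lambda$ we obtain
\[
\frac{\|\tilde\beta-\beta^*\|_\mu^2}{\lambda^{2s+1}}\ge\frac18\min\{z^{2s+1},\ \Omega_nz^{2s-1}\},
\qquad\Omega_n=\frac{\tau_{q+1}(\tau_{q+1}+\mu)\,q}{\lambda^2m}.
\]
For $\mu=\lambda$ and for $\mu=0$ we have, respectively,
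\[
\Omega_n\gtrsim\Big(\frac{m_*}{m\log n}\Big)^b\log n
\qquad\text{and}\qquad
\Omega_n\gtrsim\Big(\frac{m_*}{m\log n}\Big)^{2b}\log n .
\]
In each case the hypothesis on $m$ gives $\Omega_n\to\infty$. By Assumption~\ref{decay} we can choose $j=j_n$ with $z\to\infty$ and $z=o(\Omega_n)$. Both terms of the minimum then tend to infinity. \qed

\begin{remark}
These proofs bound the distance from $\beta^*$ to $\cH_\cI$. Parts (b) and (c) therefore hold even for a rule that knows $\beta^*$ and has unlimited computing time. The algorithm of Theorem~\ref{selected} matches such a rule in the order of $m$.
\end{remark}

\section{Supplementary Results}\label{supp}

Part (ii) of the first lemma is a version of the small-ball argument of \cite{KM}.

\begin{lemma}\label{smallball}
Let $\xi,\xi_1,\dots,\xi_q$ be independent and identically distributed in a separable Hilbert space. Suppose that $\E[\xi\otimes\xi]\preceq I$, that $\E\|\xi\|^2\le r$, and that $\E\ip u\xi^4\le d(\E\ip u\xi^2)^2$ for all $u$.
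\begin{enumerate}[label=(\roman*)]
\item $\E\|\xi\|^4\le dr^2$ and $\E\big\|\frac1q\sum_i\xi_i\otimes\xi_i-\E[\xi\otimes\xi]\big\|_{\HS}^2\le dr^2/q$.
\item If $q\ge1024dr$, then with probability at least $1-e^{-q/(128d^2)}$, every unit vector $u$ with $\E\ip u\xi^2\ge\frac14$ satisfies $\frac1q\sum_i|\ip u{\xi_i}|\ge1/(8\sqrt d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Expand $\|\xi\|^4$ in an orthonormal basis and apply Cauchy--Schwarz to each term. The second bound follows from independence and $\|\xi\otimes\xi\|_{\HS}=\|\xi\|^2$.

(ii) Let $x=\ip u\xi$ for such a $u$. H\"older's inequality gives $\E x^2\le(\E|x|)^{2/3}(\E x^4)^{1/3}$, so $\E|x|\ge1/(2\sqrt d)$. Put $\varphi(x)=\min\{|x|,\sqrt d\}$. Since $|x|-\varphi(x)\le x^2/(4\sqrt d)$, we have $\E\varphi(x)\ge1/(4\sqrt d)$. Let
\[
\Xi=\sup_{\|u\|\le1}\Big(\E\varphi(\ip u\xi)-\frac1q\sum_i\varphi(\ip u{\xi_i})\Big).
\]
Symmetrisation and the contraction principle give $\E\Xi\le2\sqrt{r/q}\le1/(16\sqrt d)$. Changing one $\xi_i$ changes $\Xi$ by at most $\sqrt d/q$. The bounded differences inequality therefore gives $\Xi\le1/(8\sqrt d)$ with the stated probability.
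\end{proof}

\begin{lemma}\label{span}
Let Assumption~\ref{moment} hold. Let $\gamma>0$, $\omega\ge1$, $\kappa=64d\omega$ and $q\ge1024d\,\cN(\omega\gamma)$. With probability at least $1-e^{-q/(128d^2)}$, we have $A+\gamma I\preceq\kappa(\hat A_q+\gamma I)$ and
\[
\|(I-P_q)f\|^2\le\kappa\gamma\|f\|_{\gamma,*}^2\quad(f\in\cH),\qquad\|g\|_\gamma^2\le\kappa\gamma\|g\|^2\quad(g\perp\cH_q).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{smallball}(ii) to $\xi=(A+\omega\gamma I)^{-1/2}Z$. If $\|f\|_{\omega\gamma}=1$, then either $\omega\gamma\|f\|^2\ge\frac34$ or $\|f\|_0^2\ge\frac14$. In the second case $\ip{\hat A_qf}f\ge1/(64d)$. Hence
\[
A+\gamma I\preceq A+\omega\gamma I\preceq64d(\hat A_q+\omega\gamma I)\preceq\kappa(\hat A_q+\gamma I).
\]
The operator $\hat A_q$ vanishes on $\cH_q^\perp$. This gives the bound on $\|g\|_\gamma$. It also gives $I-P_q\preceq\gamma(\hat A_q+\gamma I)^{-1}\preceq\kappa\gamma(A+\gamma I)^{-1}$.
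\end{proof}

\begin{lemma}\label{good}
In the setting of Section~\ref{construction}, \ref{G1}--\ref{G5} hold with probability tending to one.
\end{lemma}
\begin{proof}
Choose a constant $\omega$ such that $1024d\,\cN(\omega q^{-b})\le q$ for all $q$. Lemma~\ref{span} and a union bound over $l\le t$ give \ref{G1}.

Let $\hat A'=\av_iZ_i'\otimes Z_i'$. By Lemma~\ref{smallball}(i) and Chebyshev's inequality, outside an event of probability $O((t+1)M^2/n)$,
\[
\hat A'\preceq2(A+\gamma_lI),\qquad\av_i\|Z_i'\|_{\gamma_l,*}^2\le2\cN(\gamma_l)\lesssim q_l\qquad(l\le t).
\]
Since $UU^*\preceq\hat A'$, this proves \ref{G2}. The average $\av_i\ell_{l,i}$ is the dimension of $\{(\ip f{Z_i'})_i:f\in\cH_{q_l}\}$, so it is at most $q_l$. Using \ref{G1} and the last display, we get $\av_iw_i^2\lesssim1$.

Now condition on $X_1,\dots,X_M$. Almost surely $\cH_M\perp\ker A$, so $\|\cdot\|_0$ is a norm on $\cH_M$. Take a basis $(f_j)$ of $\cH_M$ that is orthonormal for this norm, and put $\xi_i=(\ip{f_j}{Z_i'})_j$. These vectors are independent, have identity second moment matrix, and satisfy the hypotheses of Lemma~\ref{smallball} with $r=M$. We claim that with probability tending to one, for all unit vectors $u$,
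\begin{equation}\label{three}
\av_i|\ip u{\xi_i}|\ge\frac1{8\sqrt d},\qquad\av_i\ip u{\xi_i}^2\le2,\qquad\av_i\min\{\ip u{\xi_i}^4,4M^2\}\le2d+2 .
\end{equation}
The first two bounds follow from Lemma~\ref{smallball}. For the third, fix $u$. The summands lie in $[0,4M^2]$ and have mean at most $d$. Since $e^x\le1+2x$ on $[0,1]$, their average exceeds $2d+1$ with probability at most $e^{-N/(4M^2)}$. A $\frac1n$-net of the sphere has at most $(3n)^M$ points, and $M^3\log n=o(n)$, so a union bound applies. The function $\min\{x^4,4M^2\}$ has Lipschitz constant $4(2M)^{3/2}$. By the second bound in \eqref{three}, passing from the net to the sphere costs at most $16M^{3/2}/n\le1$. This proves the claim.

Let $f\in\cH_{q_l}$ with $\|f\|_0=1$, and let $v=U^*f$. Then
\[
\frac1{8\sqrt d}\le\av_iw_i|v_i|\lesssim|v|_2,
\]
which gives \ref{G3}. Also $v_i^2\le2\ell_{l,i}/w_i^2\le2^{1-l}M$. Hence $v_i^4\le\min\{\ip f{Z_i'}^4,4M^2\}$ and $|v|_4^4\le2d+2$. This proves \ref{G4}.

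Finally, let $X$ be centred Gaussian. By \eqref{three} and \ref{G1},
\[
\ell_{l,i}\le64d\sup_{f\in\cH_{q_l},\,\|f\|_0\le1}\ip f{Z_i'}^2,\qquad
\gamma_l^{-1}\|(I-P_{q_l})Z_i'\|^2\lesssim\|Z_i'\|_{\gamma_l,*}^2 .
\]
Given $X_1,\dots,X_M$, the supremum and $\|Z_i'\|_{\gamma_l,*}^2$ are each the squared norm of a centred Gaussian vector $\xi$ with covariance $\preceq I$ and trace $r\lesssim q_l$. Such a vector has $\E e^{\|\xi\|^2/4}\le e^{r/2}$. So all these quantities are $\lesssim q_l$ outside an event of probability at most $2N(t+1)e^{-q_t}$. This proves \ref{G5}.
\end{proof}

The last lemma is the source of the logarithmic gain. The product $W_j$ below has mean one and is seldom negative, so its $L^1$ norm stays bounded. Its linear term, on the other hand, is $L$ times the normalised sampling error.

\begin{lemma}\label{riesz}
Let $V\subset\R^N$ be a subspace, with orthogonal projection $\Pi$, on which $|v|_4\le F|v|_2$ and $|v|_\infty^2\le D|v|_2^2$. Let $L\ge1$ and $R=e^{L^2/2}$, and let $p\ge L^4F^4R^2$ be an integer. Let $\alpha>0$ and $a\in\R^N$ satisfy $|a|_\diamond=\max\{|a|_1,|a|_2/R\}\le\alpha$, and put $\varsigma=\alpha\sqrt{D/p}$.

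Let $\zeta_1,\dots,\zeta_p$ be independent, each equal to $|a|_1\operatorname{sgn}(a_i)\delta_i$ with probability $|a_i|/(N|a|_1)$, and equal to zero if $a=0$. Define
\begin{gather*}
\tilde a=\frac1p\sum_{\nu=1}^p\zeta_\nu,\qquad\Delta_\nu=\frac1p\,\Pi(a-\zeta_\nu),\qquad\rho_j=\big(\varsigma^2+p\,\E\Delta_{1,j}^2\big)^{1/2},\\
W_j=\prod_{\nu=1}^p\Big(1+\frac{L\Delta_{\nu,j}}{\rho_j}\Big),\qquad a_j'=\frac{\rho_j}L(W_j-1),\qquad e=a'-\Pi(a-\tilde a).
\end{gather*}
Then:
\begin{enumerate}[label=(\roman*)]
\item $\E|\Pi(a-\tilde a)|_2^2\le\varsigma^2$;
\item $\E|a'|_\diamond\le13\varsigma/L$;
\item $\E\ip{Ge}e\le F^6R^4\varsigma^2\|G\|_{\HS}/D$ for every positive operator $G$ on $\R^N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\E\zeta_\nu=a$ and $|\Pi\delta_i|_2=\sup\{|v_i|:v\in V,\ |v|_2\le1\}\le\sqrt D$. Thus $|\Pi\zeta_\nu|_2\le\alpha\sqrt D$. The $\Delta_\nu$ are independent and centred, their sum is $\Pi(a-\tilde a)$, and
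\begin{equation}\label{Delta}
p\,\E|\Delta_1|_2^2\le\varsigma^2,\qquad|\Delta_1|_2\le2\varsigma/\sqrt p .
\end{equation}
This proves (i). It also shows that $\av_j\rho_j^2\le2\varsigma^2$.

(ii) By independence, $\E W_j=1$ and $\E W_j^2\le(1+L^2/p)^p\le R^2$. Hence $\E(W_j-1)^2\le R^2$, and $\E|a'|_2\le\sqrt2\,R\varsigma/L$.

For the $\ell_1$ norm we use the inequality $|1+x|\le1+x+x^4$, valid for all real $x$. It gives
\[
\E|W_j|\le e^{\chi_j},\qquad\chi_j=pL^4\,\E\Delta_{1,j}^4/\rho_j^4 .
\]
So $\E|W_j-1|\le4$ if $\chi_j\le1$, and $\E|W_j-1|\le R$ always. Since $\Delta_1\in V$ and $\rho_j\ge\varsigma$, \eqref{Delta} yields
\[
\av_j\chi_j\le\frac{pL^4F^4\,\E|\Delta_1|_2^4}{\varsigma^4}\le\frac{16L^4F^4}p\le\frac{16}{R^2}.
\]
The proportion of indices with $\chi_j>1$ is therefore at most $16/R^2$. By Cauchy--Schwarz,
\[
\E|a'|_1\le\frac1L\av_j\rho_j\big(4+R\,\mathbf 1_{\{\chi_j>1\}}\big)\le\frac{8\sqrt2\,\varsigma}L .
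\]
Adding the two bounds gives $\E|a'|_\diamond\le9\sqrt2\,\varsigma/L\le13\varsigma/L$.

(iii) Let $\Gamma=p\,\E[\Delta_1\otimes\Delta_1]$ and $\Gamma_{ij}=\ip{\Gamma\delta_i}{\delta_j}=p\,\E\Delta_{1,i}\Delta_{1,j}$. Note that $\Gamma=\Pi\Gamma\Pi$. For $v\in V$,
\[
\ip{\Gamma v}v\le\frac1p\E\ip{\zeta_1}v^2=\frac{|a|_1}p\av_i|a_i|v_i^2\le\frac{|a|_1|a|_2|v|_4^2}p\le\frac{RF^2\varsigma^2}D|v|_2^2 .
\]
The vector $\Gamma\delta_i=\Gamma\Pi\delta_i$ lies in $V$, so $|\Gamma\delta_i|_4\le F\|\Gamma\|\sqrt D\le RF^3\varsigma^2/\sqrt D$. Consequently
\begin{equation}\label{Gamma}
\big(\av_i\av_j\Gamma_{ij}^4\big)^{1/2}\le R^2F^6\varsigma^4/D .
\end{equation}
Now expand the product $W_j$. The terms of degree one contribute exactly $(\Pi(a-\tilde a))_j$ to $a_j'$, so
\[
e_j=\frac{\rho_j}L\sum_{\substack{Q\subset\{1,\dots,p\}\\|Q|\ge2}}\ \prod_{\nu\in Q}\frac{L\Delta_{\nu,j}}{\rho_j}.
\]
Products over different sets $Q$ are uncorrelated. Since $|\Gamma_{ij}|\le\rho_i\rho_j$ and $\binom pr\le p^r/r!$,
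\[
|\E e_ie_j|=\frac{\rho_i\rho_j}{L^2}\bigg|\sum_{r=2}^p\binom pr\Big(\frac{L^2\Gamma_{ij}}{p\rho_i\rho_j}\Big)^r\bigg|
\le\frac{e^{L^2}\,\Gamma_{ij}^2}{L^2\rho_i\rho_j}\le\frac{R^2\Gamma_{ij}^2}{\varsigma^2}.
\]
By \eqref{Gamma},
\[
\|\E[e\otimes e]\|_{\HS}=\big(\av_i\av_j(\E e_ie_j)^2\big)^{1/2}\le F^6R^4\varsigma^2/D .
\]
The claim follows from $\E\ip{Ge}e\le\|G\|_{\HS}\|\E[e\otimes e]\|_{\HS}$.
\end{proof}

\section{Examples}\label{examples}

\noindent\textit{Brownian covariance.} Let $S=[0,1]$ and $k(x,y)=\min\{x,y\}$, let $X$ be Brownian motion, and take $s=0$. Then $T=C$, $b=4$ and $m_*=n^{1/5}$. The condition of \cite{GS} asks for $m\gtrsim n^{16/5}$. Theorem~\ref{uniform} gives the optimal rates with $n^{1/5}$ uniform landmarks and $O(n^{7/5})$ operations. With selection, the exact order is $n^{1/5}/\log n$.

Now replace the Gaussian Karhunen--Lo\`eve scores by independent signs. The covariance is unchanged, and the predictor is that of Theorem~\ref{lower}(c). The exact order becomes $n^{1/5}/(\log n)^{3/4}$ for \eqref{P} and \eqref{Est} together, and $n^{1/5}/(\log n)^{7/8}$ for \eqref{P} alone. So the number of selected landmarks needed is not determined by $T$ and $C$.

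\medskip\noindent\textit{Boundedness does not replace Assumption~\ref{moment}.} Let $h_j(x)=\sqrt2\cos(j\pi x)$ on $[0,1]$, and fix $1<r<b-1$. Take $k(x,y)=\sum_jj^{-r}h_j(x)h_j(y)$, and let $X=\pm h_j$ with probability proportional to $j^{r-b}$. Then $\|X\|_{L^2}=1$, $\tau_j\asymp j^{-b}$, and each $Z_i$ is a multiple of a single $\phi_j$.

For $\beta^*=(2m)^{-1/2}\sum_{j\le2m}\tau_j^s\phi_j$, every $m$-landmark estimator has prediction error at least $\tau_{2m}^{s+1/2}/\sqrt2$. Thus no rule attains \eqref{P} with $o(m_*)$ landmarks. Moreover, if $m=o(m_*^{b-r})$, there is $j=o(m_*)$ with $mj^{r-b}\to0$. A uniform subsample then misses $\phi_j$ with probability tending to one, and \eqref{P} fails for $\beta^*=\tau_j^s\phi_j$. Since $b-r>1$, uniform sampling needs far more than $m_*$ landmarks here.

\begin{remark}[Concluding Remarks]
Under the fourth moment condition, uniform sampling is optimal in order among all rules that ignore the responses, including leverage score sampling. Using the responses always saves a power of $\log n$, and never more than a factor $\log n$. The saving in training time comes from Theorem~\ref{uniform}. The rule of Theorem~\ref{selected} shortens the final expansion further, at a training cost larger by a factor $O((\log n)^{2/b})$. Like the penalty in \cite{GS}, it is tuned with $b$ and $s$; we have not studied adaptation to these parameters.
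\end{remark}

\end{document}
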